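# Typical interaction kernels in McKean–Vlasov models: non-vanishing Fourier coefficients and the rate $N^{-1/\log^*N}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deconvolution estimators of a McKean–Vlasov interaction kernel divide by the Fourier coefficients of the solution, and lower bounds on these coefficients are usually assumed. We prove such bounds on the $d$-dimensional torus when the interaction potential is a Gaussian Fourier series in sines and cosines. At a fixed positive time, almost surely no coefficient vanishes, unless the initial law has a translation symmetry. Suppose further that the lowest Fourier modes of the initial law are non-zero. For potentials of analyticity radius $a$, the maximum of the $k$-th coefficient over a time window is then $\exp(-a|k|\log^*|k|+O_{\mathbb P}(|k|))$, where $\log^*$ is the iterated logarithm. If the initial law is also very smooth (von Mises or wrapped Gaussian, for instance), the optimal squared $L^2$ error from $N$ particles is $N^{-(1+o(1))/\log^*N}$ in probability. This holds for interacting diffusions and for independent snapshots of deterministic particles with noisy velocities. The same estimator attains the optimal logarithmic rate for Gaussian potentials of Sobolev regularity.

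## 1 Introduction

### 1.1 Motivation and related work

In a McKean–Vlasov model the interaction kernel $F$ acts only through the convolution $F*\mu_t$, where $\mu_t$ is the law of a particle. A Fourier mode of $F$ can therefore be learned only to the extent that it is present in $\mu_t$. Unlike in classical deconvolution, $\mu_t$ is itself produced by $F$ through a nonlinear equation.

Monteiro and Oliveira (2026) construct a deconvolution estimator of $F$ on the torus. They prove its consistency, without a rate, under the hypothesis that no Fourier coefficient of $\mu_t$ vanishes at the chosen time (their Assumption 4). They leave open when this hypothesis holds. Related conditions on the solution appear in Della Maestra and Hoffmann (2022), Belomestny, Podolskij and Zhou (2024) and Amorino et al. (2024).

The known remedy on the torus is to put every frequency into the initial law. Nickl, Pavliotis and Ray (2025) obtain polynomial rates when all coefficients of $\mu_0$ obey a polynomial lower bound; see also Castre and Nickl (2026). Amorino, Odeh and Shevchenko (2027) apply this strategy to particle trajectories, and obtain a logarithmic rate for Sobolev kernels and Gaussian initial laws. These arguments use times so short that $\mu_t$ is still close to $\mu_0$. They say nothing about a frequency that is initially absent.

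We study the frequencies that the interaction creates by itself. For a typical kernel, $d$ non-zero coefficients of $\mu_0$ generate all the others, with a size that does not depend on $\mu_0$ to leading order. This size determines the optimal rate of estimation for smooth initial laws.

Several ideas come from elsewhere. The spreading of a few modes to the lattice they generate is familiar from the control and ergodic theory of fluids (Agrachev and Sarychev, 2005; Hairer and Mattingly, 2006). Dong, Hu and Wang (2026) show that regularity classes defined by $\log^*$ pass from the potential to the solution of linear elliptic equations. They also use positive Fourier recursions to prove the sharpness of logarithmic estimates. Exponential Fourier weights are used as in Foias and Temam (1989), and our long-time profile is in the spirit of Foias and Saut (1987). Lemma 15 is a Gaussian relative of the dimension-free inequalities of Brudnyi (2001) and Nazarov, Sodin and Volberg (2003).

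### 1.2 Setting

Let $\Pi^d=\mathbb R^d/2\pi\mathbb Z^d$, with normalized Lebesgue measure. Given a probability measure $\mu_0$ and a potential $W$, we consider
$$\partial_t\mu_t+\operatorname{div}(\mu_tv_t)=0,\qquad v_t=F*\mu_t-\nabla\log\mu_t,\qquad F=-\nabla W. \tag{1}$$
Write $|k|$ and $\|k\|$ for the $\ell^1$ and Euclidean norms. The Fourier coefficients $m_k(t)$ of $\mu_t$ and $w_k$ of $W$ satisfy
$$m_k'=-\|k\|^2m_k-\sum_{j\ne0}(k\cdot j)\,w_j\,m_j\,m_{k-j},\qquad m_0=1. \tag{2}$$

Some potentials have to be excluded. If $m_k(0)=0$, every multiple of $\cos(k\cdot x)$ gives the same solution as $W=0$. We therefore take $W$ random. For one representative $k$ of each pair $\pm k\neq0$, put $\varphi_k=\cos(k\cdot x)$ and $\varphi_{-k}=\sin(k\cdot x)$. Let
$$W=\sum_{k\ne0}\sigma_k\,g_k\,\varphi_k,\qquad \sigma_k=|k|^{-\gamma}e^{-a|k|},\qquad g_k\overset{\text{i.i.d.}}{\sim}N(0,1). \tag{3}$$
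We treat the *analytic case* $a>0$, $\gamma\ge0$ and the *Sobolev case* $a=0$, $\gamma>d+2$. Series of both kinds are used as priors by Nickl, Pavliotis and Ray (2025). No smallness of $W$ is assumed.

Fix a window $I=[t_0,T]$ with $0<t_0<T$. Let $L=\lceil\log^3N\rceil$, and let $\mathcal T$ be the uniform grid of $L+1$ points of $I$. We consider two observation schemes.

**(D) Deterministic particles.** At each $t\in\mathcal T$ we see $N$ positions $X^i_t$, i.i.d. with law $\mu_t$, and their velocities $Y^i_t=v_t(X^i_t)+\epsilon^i_t$. The errors are independent, centred and Gaussian, with a fixed non-degenerate covariance. Samples taken at different times are independent.

**(S) Interacting diffusions.** We see on $[0,T]$ the paths of
$$dX^i_t=\frac1N\sum_{l=1}^NF(X^i_t-X^l_t)\,dt+\sqrt2\,dB^i_t,\qquad (X^1_0,\dots,X^N_0)\sim\mu_0^{\otimes N}.$$

The symbol $\mathbb P$ denotes the joint law of $W$ and the data.

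### 1.3 Results and organization of the paper

Let $\tau_0=1$, $\tau_{n+1}=e^{\tau_n}$ and $\log^*x=\min\{n\ge0:x\le\tau_n\}$. Put
$$S_k=\max_{t\in I}|m_k(t)|,\qquad \Lambda_k=a|k|\log^*|k|.$$
In the three statements below, $W$ is given by (3).

**Theorem 1** (Non-vanishing; informal). *Fix $t>0$. All Fourier coefficients of $\mu_t$ are almost surely non-zero if and only if no non-trivial translation preserves $\mu_0$.*

**Theorem 2** (Decay; informal). *If $m_k(0)\ne0$ for $|k|=1$, then*
$$\log S_k=-a|k|\log^*|k|+O_{\mathbb P}(|k|).$$

**Theorem 3** (Optimal rate; informal). *Suppose in addition that $|m_k(0)|\le Ce^{-c|k|\log|k|}$. In both schemes, the best achievable order of $\|\hat F-F\|_{L^2}^2$, in probability, is*
$$N^{-(1+o(1))/\log^*N}\ \text{ in the analytic case},\qquad(\log N)^{-(2\gamma-2-d)}\ \text{ in the Sobolev case}.$$
*One estimator attains both rates without knowing $a$, $\gamma$ or $\mu_0$.*

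The analytic rate is the same in every dimension and for every radius of analyticity. It is slower than every power of $N$, but faster than $N^{-1/\log\log\cdots\log N}$ for any fixed number of logarithms.

Section 2 defines the estimator and states the assumptions. Sections 3, 4 and 5 prove the precise forms of the three theorems. The regularity estimates they use are in Section 6, and Section 7 collects general lemmas.

**Notation.** We write $e_k(x)=e^{ik\cdot x}$ and $f=\sum_kf_ke_k$. We use the norms
$$\|f\|_{r,p}=\sup_k|f_k|e^{r|k-p|},\qquad\|f\|_r=\|f\|_{r,0},\qquad\|W\|_*=\sum_k|k||w_k|.$$
For integer vectors, $|k|\le\|k\|^2$ and $|k|^2\le d\|k\|^2$. A potential is identified with its sequence $g$, which may be complex. Let $[g]=\sup_k|g_k|/|k|^{1/2}$, and let $B_R$ be the set of real $g$ with $[g]\le R$. Then $\mathbb P(B_R)\to1$ as $R\to\infty$. Finally,
$$\Omega_{R,\delta}=\{g+z:g\in B_R,\ \sup_k|z_k|/|k|<\delta\},\qquad\Sigma_\delta=\{t\in\mathbb C:|\arg t|\le\delta,\ |t|\le T+1\}.$$
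The constants $c,C>0$ may change from line to line. They never depend on frequencies or on $N$.

## 2 Construction of the estimator and assumptions

### 2.1 Density and flux estimators

Let $G_t=F*\mu_t$ be the drift and $J_t=\mu_tG_t$ its flux. For $t\in\mathcal T$ and $|k|\le L$, put $\hat m_k(t)=N^{-1}\sum_le_{-k}(X^l_t)$. In schemes (D) and (S) respectively, put
$$\hat J_k(t)=\frac1N\sum_{l=1}^N(Y^l_t+ik)\,e_{-k}(X^l_t),\qquad\hat J_k(t)=\frac1N\sum_{l=1}^N\int_I\Theta(t,s)\,e_{-k}(X^l_s)\,dX^l_s .$$
Here $\Theta$ is the kernel of the orthogonal projection of $L^2(I)$ onto polynomials of degree at most $L$. Define
$$\hat G_t=\frac{\operatorname{Re}\sum_{|k|\le L}\hat J_k(t)e_k}{\max\{\sum_{|k|\le L}\hat m_k(t)e_k,\ 1/L\}},$$
and write $\hat G_k(t)$ for its Fourier coefficients.

### 2.2 Deconvolution estimator

We threshold the denominator, following Johannes (2009) and Monteiro and Oliveira (2026), but each frequency uses its own time. Let $\hat t_k$ maximize $|\hat m_k|$ over $\mathcal T$, and set
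$$\eta=L^{d+4}N^{-1/2},\qquad\rho_N=N^{-1/\log^*N},\qquad\alpha=\eta\,\rho_N^{-1/2}.$$
The estimator is
$$\hat F=\sum_{0<|k|\le L}\frac{\hat G_k(\hat t_k)}{\hat m_k(\hat t_k)}\,\mathbf 1\{|\hat m_k(\hat t_k)|\ge\alpha\}\,e_k. \tag{4}$$

### 2.3 Assumptions

Both assumptions concern only the initial law.

**Assumption 1.** $m_k(0)\ne0$ whenever $|k|=1$.

**Assumption 2.** There are $c,C>0$ such that $|m_k(0)|\le Ce^{-c|k|\log|k|}$ for all $k\ne0$.

Both hold for non-degenerate wrapped Gaussians, for products of non-uniform von Mises laws, and for the density $\prod_i(1+\cos x_i)$. Assumption 1 also holds for a point mass.

## 3 Non-vanishing of the Fourier coefficients

Let $\Gamma$ be the subgroup of $\mathbb Z^d$ generated by $\mathcal S=\{k\ne0:m_k(0)\ne0\}$. By duality, $\Gamma=\mathbb Z^d$ exactly when no non-trivial translation preserves $\mu_0$.

**Theorem 4** (NON-VANISHING). *Let $\mu_0$ be any probability measure, let $W$ be given by (3), and fix $t>0$. Almost surely, $\{k:m_k(t)\ne0\}=\Gamma$. For $k\notin\Gamma$, the solution does not depend on $w_k$.*

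*Proof.* The Picard iterates of (2) are supported in $\Gamma$. This proves the assertions about $k\notin\Gamma$.

For $k\in\Gamma\setminus\{0\}$, let $\ell(k)$ be the least number of elements of $\mathcal S$ with sum $k$. Expand $m_k$ in powers of the complex variables $w_j$ around $W=0$ (Lemma 11). By induction in (2), the terms of degree less than $\ell(k)-1$ vanish. Call $Q_k$ the term of degree $\ell(k)-1$. If $\ell(k)=1$, then $Q_k=m_k(0)e^{-\|k\|^2t}$. Otherwise
$$Q_k(t)=-\sum_j(k\cdot j)\,w_j\int_0^te^{-\|k\|^2(t-s)}Q_j(s)Q_{k-j}(s)\,ds,$$
where the sum is over $j\ne0,k$ with $\ell(j)+\ell(k-j)=\ell(k)$. In particular, $Q_k$ involves only variables $w_j$ with $\ell(j)<\ell(k)$.

We claim that some monomial of $Q_k$ has a coefficient equal to a non-zero constant times a positive function of $t>0$. This is clear when $\ell(k)=1$. Otherwise write $k=l_1+\dots+l_n$ with $l_i\in\mathcal S$ and $n=\ell(k)\ge2$. Since $\sum_ik\cdot(k-l_i)=(n-1)\|k\|^2>0$, some $j=k-l_i$ has $k\cdot j\ne0$. Also $\ell(j)=n-1$, so none of the factors $Q$ in the sum involves $w_j$. Hence
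$$\frac{\partial Q_k}{\partial w_j}(t)=-(k\cdot j)\,m_{l_i}(0)\int_0^te^{-\|k\|^2(t-s)-\|l_i\|^2s}\,Q_j(s)\,ds,$$
and the claim follows by induction.

Thus $m_k(t;g_*)\ne0$ for some finitely supported $g_*\in B_1$. By Lemma 11 with $T\ge t$, the function $m_k(t;\cdot)$ is bounded and holomorphic on some $\Omega_{R,\delta}$. Lemma 15 shows that it is almost surely non-zero on $E_R$. Let $R\to\infty$. ∎

## 4 Size of the Fourier coefficients

### 4.1 One frequency at a time

For $k\neq0$, define $U_k(t)=(\log|m_k(t)|+\Lambda_k)/|k|$.

**Theorem 5** (DECAY). *Let $W$ be given by (3), and suppose that Assumption 1 holds. For $R\ge1$ there are sets $E_R\subset B_R$, with $\mathbb P(E_R)\to1$, such that for every $n\ge1$,*
$$\sup_{k\ne0}\ \mathbb E\Big[\mathbf 1_{E_R}\int_I|U_k(t)|^n\,dt\Big]<\infty. \tag{5}$$
*Moreover, $U_k\le C_R$ on $I\times B_R$. In particular, $\log S_k=-\Lambda_k+O_{\mathbb P}(|k|)$.*

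*Proof.* By Lemmas 11 and 12(a), the function $f=e^{\Lambda_k-C|k|}m_k$ is holomorphic and bounded by $1$ on $D\times\Omega_{R,\delta}$. Here $D$ is a complex neighbourhood of $I$ that does not depend on $k$.

Proposition 6 below gives $g_*\in B_1$ and $t_k\in I$ with $-\log|f(t_k,g_*)|\le C|k|$. By Lemma 15,
$$\mathbb E\big[\mathbf 1_{E_R}\big|\log|f(t_k,g)|\big|^n\big]\le C|k|^n.$$
Lemma 14, applied in the time variable for each $g$, gives (5). ∎

It remains to find one potential for which the lower bound holds. Take $b_n=\varepsilon n^{-\gamma-3}e^{-an}$ and the attractive potential
$$W_*(x)=-2\sum_{i=1}^d\sum_{n\ge1}b_n\cos(nx_i).$$
Thus $w_j=-b_{|j|}$ on the coordinate axes and $w_j=0$ elsewhere. For small $\varepsilon$, its sequence $g_*$ lies in $B_1$.

**Proposition 6.** *Under Assumption 1, if $\varepsilon$ is small enough, the solution with potential $W_*$ satisfies $S_k\ge e^{-\Lambda_k-C|k|}$ for all $k\ne0$.*

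The terms of (2) can cancel at any finite time. They stop cancelling as $t\to\infty$, and the maximum principle carries this information back to $I$.

*Proof.* **Step 1: the limiting profile.** Let $\lambda=1-b_1$. Define $c_0=c_1=1$ and positive numbers $c_n$ by
$$(n-\lambda)c_n=\sum_{j=1}^njb_jc_jc_{n-j},\qquad n\ge1. \tag{6}$$
This sequence is non-increasing. Indeed, if $c_0\ge\dots\ge c_n$, then
$$(n+1-\lambda-(n+1)b_{n+1})\,c_{n+1}=\sum_{j=1}^njb_jc_jc_{n+1-j}\le(n-\lambda)c_n,$$
and $(n+1)b_{n+1}\le1$.

Keeping one term of (6) gives $nc_n\ge jb_jc_jc_{n-j}$, hence $c_{qj}\ge(b_jc_j)^q/q!$. Put $\phi(n)=-n^{-1}\log c_n$. The choice $j=1$ gives $\phi(n)\le C\log(2n)$. For large $n$, the choice $j=\lceil\log^2n\rceil$, $q=\lceil n/j\rceil$ then gives
$$\phi(n)\le(1+j/n)\big(\phi(j)+a+C/\log n\big)\le\phi(j)+a+C/\log n.$$
Iterate until the argument falls below a large constant. This takes at most $\log^*n$ steps, because $\sqrt j/3\le\log(\sqrt n/3)$. The errors have bounded sum, so $\phi(n)\le a\log^*n+C$.

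For $k\in\mathbb Z^d$, set $c_k=\prod_ic_{|k_i|}$. We have shown that
$$c_k\ge e^{-\Lambda_k-C|k|}. \tag{7}$$
Call a vector $j$ on the $i$-th axis *aligned with $k$* if $k_i\neq0$ and $0<j_i/k_i\le1$. For $|k|\ge2$, (6) gives
$$D_kc_k=\sum_{j\ne k\text{ aligned}}(k\cdot j)\,b_{|j|}\,c_jc_{k-j},\qquad D_k:=\|k\|^2(1+w_k)-\lambda|k|\ge b_1|k|. \tag{8}$$

**Step 2: the solution in a sector.** On $|\arg t|\le\pi/4$, use the norm $\sup_t\|m(t)\|_{0.9\operatorname{Re}t}$. Since
$$\int_0^\infty|k|\,e^{-0.1\|k\|^2s/\sqrt2}\,ds\le10\sqrt2,$$
the Duhamel map of (2) is a contraction on the ball of radius $2$ when $\|W_*\|_*\le10^{-2}$. So $m$ is holomorphic in the sector, and
$$|m_k(t)|\le2e^{-0.9|k|\operatorname{Re}t}.$$
For $|k|=1$, this gives $m_k'=-\lambda m_k+O(\varepsilon e^{-2.7\operatorname{Re}t})$, and therefore $e^{\lambda t}m_k(t)=m_k(0)+O(\varepsilon)$. By Assumption 1 we can fix $\varepsilon$ so small that
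$$|m_k(t)|\ge ce^{-\operatorname{Re}t},\qquad m_k'/m_k=-\lambda+O(e^{-1.7\operatorname{Re}t})\qquad(|k|=1). \tag{9}$$
Every $k$ is a sum of $|k|$ signed coordinate vectors, uniquely up to order. Let $\pi_k(t)$ be the product of the corresponding $|k|$ coefficients of $\mu_t$, and put
$$x_k=\frac{m_k}{c_k\pi_k}.$$
Then $x_k=1$ for $|k|\le1$, and $\pi_j\pi_{k-j}=\pi_k$ when $j$ is aligned with $k$.

**Step 3: an upper barrier.** Let $\vartheta=b_1/2$ and $\mathcal H=\{\operatorname{Re}t\ge T_0,\ |\operatorname{Im}t|\le\pi/\vartheta\}$, where $T_0$ will be large. The constants in this step do not depend on $T_0$.

On the left edge of $\mathcal H$ we have $|m_k|\le e^{-0.9T_0|k|-\Lambda_k+C|k|}$. For $a=0$ this is Step 2. For $a>0$ it follows from Lemma 12(a), applied on horizontal segments of length one with $r_0=0.9(T_0-1)$. By (7) and (9), for $|k|\ge2$ we get there
$$|x_k|\le(Ce^{0.1T_0})^{|k|}\le X_0^{|k|-1},\qquad X_0=C^2e^{0.2T_0}\ge1.$$
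We claim that throughout $\mathcal H$,
$$|x_k|\le X^{|k|-1}\quad(k\ne0),\qquad X=1+X_0e^{-\vartheta(\operatorname{Re}t-T_0)}. \tag{10}$$

Put $M_0=1$ and $M_k=c_k|\pi_k|X^{|k|-1}$ for $k\neq0$. We check that along horizontal lines, for $|k|\ge2$,
$$M_k'\ge-\|k\|^2M_k+\sum_j|k\cdot j|\,|w_j|\,M_jM_{k-j}. \tag{11}$$
By (9),
$$M_k'/M_k\ge-\lambda|k|-\vartheta|k|(1-1/X)-C|k|e^{-1.7\operatorname{Re}t}.$$
By (8), the first term and the aligned terms on the right of (11) add up to $[-\lambda|k|-D_k(1-1/X)]M_k$.

Any other non-zero term has $j$ on an axis $i$ with $k_i\ne0$, and $\{|j_i|,|k_i-j_i|\}=\{l,|k_i|+l\}$ for some $l\ge1$. Monotonicity of $c_n$ gives $c_jc_{k-j}\le c_k$. So this term is at most $|k_i|(2Xe^{-0.9\operatorname{Re}t})^{2l}M_k$. For large $T_0$, these terms add up to at most $C|k|X^2e^{-1.8\operatorname{Re}t}M_k$.

Since $D_k\ge2\vartheta|k|$, inequality (11) follows from
$$\vartheta(1-1/X)\ge CX^2e^{-1.7\operatorname{Re}t}.$$
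The left side is at least $\frac\vartheta2e^{-\vartheta(\operatorname{Re}t-T_0)}$, and the right side is at most $Ce^{0.4T_0-1.7\operatorname{Re}t}$. So (11) holds for a large $T_0$, which we now fix.

On a horizontal half-line, consider the Duhamel map of (2) with the modes $|k|\le1$ held at their true values. It is a contraction on $\{\sup_{k,t}|m_k|\le2\}$, and the solution is its fixed point. By (11), it preserves the non-empty closed subset where $|m_k|\le M_k$ for all $k$. This proves (10).

**Step 4: convergence.** For real $t$ and $|k|\ge2$, the same computations give
$$x_k'=D_k\Big(-x_k+\sum_{j\ne k\text{ aligned}}p_{kj}\,x_jx_{k-j}\Big)+O_k(e^{-t}),$$
where the weights $p_{kj}\ge0$ sum to one by (8). Since $D_k>\vartheta$, induction on $|k|$ yields
$$x_k(t)=1+O_k(e^{-\vartheta t}). \tag{12}$$
We need no control of the dependence on $k$ here.

**Step 5: return to bounded times.** The map $z=e^{-\vartheta(t-T_0)/2}$ sends $\mathcal H$ onto the half-disc $\{0<|z|\le1,\ \operatorname{Re}z\ge0\}$. The function $u=|k|^{-1}\log|x_k|$ is subharmonic, and $u\le X_0|z|^2$ by (10).

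Suppose that $u\le-X_0-1$ on the whole arc $|z|=1$. Then
$$u+X_0\operatorname{Re}(z^2)+\operatorname{Re}z$$
is non-positive on the arc and on the diameter, and hence everywhere. So $u(z)\le-z$ for real $z>0$. But (12) gives $u(z)=O_k(z^2)$ as $z\downarrow0$, a contradiction.

Therefore $|x_k|\ge e^{-(X_0+1)|k|}$ somewhere on the left edge of $\mathcal H$. At that point, $|m_k|\ge e^{-\Lambda_k-C|k|}$ by (7) and (9). This edge and $I$ lie in a fixed domain that is relatively compact in the open sector. On that domain $|m_k|\le e^{-\Lambda_k+C|k|}$, by Step 2 and Lemma 12(a). Lemma 14 transfers the lower bound to $I$. ∎

### 4.2 All frequencies at once

For an analytic kernel, a single missed frequency can dominate the $L^2$ error. So we need a bound that holds simultaneously for all $|k|\le K$, and a union bound in (5) is too weak.

**Theorem 7** (UNIFORM DECAY). *In the analytic case, under Assumptions 1 and 2, as $K\to\infty$,*
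$$\frac{\log\min_{|k|\le K}S_k}{K\log^*K}\longrightarrow-a\qquad\text{in probability.}$$

The proof writes $k=p+q$, where $m_p$ and $m_q$ have their typical size. It then uses the randomness of $w_p$ and $w_q$ through the next lemma. We write $\partial_p$ for the derivative in the complex variable $w_p$, with all other coefficients fixed.

**Lemma 8.** *Let $a>0$, suppose that Assumption 2 holds, and fix $R,A,\epsilon>0$. There is $C$ such that the following holds for all large $K$ and all $g\in B_R$. Let $k=p+q$, where*
$$\epsilon K\le|p|,|q|\le2K,\qquad p_iq_i\le0\ \text{ for all }i,\qquad|k|\ge K^{0.9}.$$
*If $\max_I|m_pm_q|\ge e^{-a(|p|+|q|)\log^*K-AK}$, then*
$$\max_I|\partial_p\partial_qm_k|\ge e^{-a(|p|+|q|)\log^*K-CK}.$$

*Proof.* Let $\Sigma=\Sigma_\delta$ be given by Lemma 11. By Lemma 12(b), there is $C_0\ge0$ such that $r=a\log^*K-C_0$ satisfies
$$\|\mu_s\|_{r+2}\le\log\log K\qquad(s\in\Sigma).$$
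Note that $r\to\infty$ with $K$. The functions $\tilde m_p=e^{r|p|}m_p$ and $\tilde m_q=e^{r|q|}m_q$ are bounded by $1$ on $\Sigma$. Put $P=m_pm_q$ and $\tilde P=\tilde m_p\tilde m_q$. After enlarging $A$, we have $\max_I|\tilde P|\ge e^{-AK}$. Again by Lemma 12(b), there is $t_1>0$, independent of $K$, such that
$$|\tilde m_p(s)|,\ |\tilde m_q(s)|<e^{-AK}\qquad(s\in\Sigma,\ |s|\le t_1). \tag{13}$$

**Step 1: choice of a complex time.** We use a maximization in the style of Wiman–Valiron theory. Let
$$\Psi(s)=K^{1.1}\operatorname{dist}(s,[0,T])^2,$$
and let $t$ maximize $\log|\tilde P|-\Psi$ on $\Sigma$. Then
$$|\tilde P(t)|\ge e^{-AK},\qquad|t|>t_1,\qquad\operatorname{dist}(t,[0,T])\le CK^{-0.05}.$$
So $t$ lies in a fixed compact subset of the interior of $\Sigma$. We claim that, with $\beta=CK^{1.55}$ and $\ell=K^{-0.9}$,
$$|m_p'(s)|\le\beta|m_p(s)|,\quad|m_q'(s)|\le\beta|m_q(s)|\qquad(|s-t|\le2\ell), \tag{14}$$
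$$|m_p(s_1)m_q(s_2)|\le|P(t)|\,e^{K^{0.6}+\beta|s_1-s_2|}\qquad(s_1,s_2\in[0,t]). \tag{15}$$

For some $\nu\in\mathbb C$ we have $\Psi(s)\le\Psi(t)+\operatorname{Re}(\nu(s-t))+K^{1.1}|s-t|^2$. Hence $P(s)e^{-\nu(s-t)}/P(t)$ is bounded by $e$ on the disc $|s-t|\le K^{-0.55}$, and it equals $1$ at the centre. By the Schwarz lemma, it has no zero in $|s-t|<K^{-0.55}/e$. On this smaller disc, $-\log|\tilde m_p|$ and $-\log|\tilde m_q|$ are non-negative harmonic functions, each at most $AK$ at the centre. Harnack's gradient estimate gives (14).

Inequality (15) is immediate if $|s_1-s_2|\ge K^{-1/2}/2$, and it follows from (13) if $|s_1|\le t_1$. In the remaining case, the disc of radius $K^{-1/2}$ about $s_1$ lies in $\Sigma$. Convexity gives $\Psi(s_1)\le\Psi(t)$, so $\Psi\le\Psi(t)+K^{0.6}$ on the boundary circle. By maximality of $t$,
$$\log|\tilde P|\le\log|\tilde P(t)|+K^{0.6}$$
on that circle. The Poisson kernels at $s_1$ and $s_2$ are both at least $1-\chi$, where $\chi=2K^{1/2}|s_1-s_2|<1$. Since $\log|\tilde m_p|$ and $\log|\tilde m_q|$ are subharmonic and non-positive,
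$$\log|\tilde m_p(s_1)\tilde m_q(s_2)|\le(1-\chi)\big(\log|\tilde P(t)|+K^{0.6}\big)\le\log|\tilde P(t)|+K^{0.6}+\chi AK.$$
This proves (15).

**Step 2: rough bounds on the derivatives.** Let
$$\mathcal Df=\partial_sf-\Delta f-\operatorname{div}(f\,\nabla W*\mu+\mu\,\nabla W*f).$$
Lemma 13 applies to $\mathcal D$ along the rays of $\Sigma$, with $B=C\log\log K$. Its factors $e^{CB^2}$ are therefore $K^{o(1)}$. We also use the elementary bounds
$$\|fh\|_{\rho,p+q}\le C\|f\|_{\rho+1,p}\|h\|_{\rho+1,q},\qquad\|\nabla f\|_{\rho,p}\le C(1+|p|)\|f\|_{\rho+1,p},$$
in which $C$ does not depend on $\rho\ge0$.

The derivatives $f^p=\partial_p\mu$, $f^q=\partial_q\mu$ and $f^{pq}=\partial_p\partial_q\mu$ vanish at time zero. They solve
$$\mathcal Df^p=m_p\operatorname{div}(\mu\nabla e_p),\qquad\mathcal Df^{pq}=H_1+H_2+H_3,$$
where
$$\begin{aligned}
H_1&=\operatorname{div}(m_qf^p\nabla e_q+m_pf^q\nabla e_p),\\
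H_2&=\operatorname{div}(f^p\,\nabla W*f^q+f^q\,\nabla W*f^p),\\
H_3&=f^p_q\operatorname{div}(\mu\nabla e_q)+f^q_p\operatorname{div}(\mu\nabla e_p).
\end{aligned}$$
Every statement about $f^p$ has a counterpart for $f^q$. Duhamel's formula and Lemma 13(a),(c) give, on $\Sigma$,
$$\|f^p(s)\|_{r,p}\le K^3e^{-r|p|}, \tag{16}$$
$$\|f^p(s)\|_{3,p}\le K^3\int_0^se^{-cK^2|s-s'|}\,|m_p(s')|\,|ds'|+e^{-r|p|-crK}. \tag{17}$$
From (16) and Lemma 13(a) we obtain
$$|f^{pq}_k|\le K^9e^{-r(|p|+|q|)}\qquad\text{on }\Sigma. \tag{18}$$

The sign condition means that $|p-q|=|p|+|q|$. So (16) gives $|f^p_q|,|f^q_p|\le K^3e^{-r(|p|+|q|)-\epsilon rK}$. As $r\to\infty$, it follows that
$$\|H_3\|_{1,k}\le|P(t)|. \tag{19}$$

On $[0,t]$, estimate $H_1$ and $H_2$ using (17) and (15). The kernel in (17) absorbs the factor $e^{\beta|s_1-s_2|}$, since $\beta=o(K^2)$. Every product that contains the last term of (17) is at most $|P(t)|$. With (19) and Lemma 13(a), we get
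$$\|f^{pq}(s)\|_{1,k}\le e^{3K^{0.6}}|P(t)|\qquad(s\in[0,t]). \tag{20}$$

**Step 3: the leading term.** For $j\in\{p,q,k\}$, equation (1) gives
$$\mathcal D(\mu e_j)=-\operatorname{div}(\mu\nabla e_j)+\mathcal R^j,$$
$$\mathcal R^j=-(\nabla\mu+\mu\nabla W*\mu)\cdot\nabla e_j-\operatorname{div}\big(\mu\,\nabla W*(\mu e_j)\big),$$
and $\|\mathcal R^j\|_{r,j}\le K^{1+o(1)}$. Hence $h^p=f^p+m_p\mu e_p$ solves
$$\mathcal Dh^p=m_p'\mu e_p+m_p\mathcal R^p.$$

Start this equation at the point of $[0,t]$ at distance $2\ell$ from $t$. Apply Lemma 13(c) with $(\rho,\rho')=(r,3)$, using (14) and (16). For $s\in[0,t]$ with $|s-t|\le\ell$, we find
$$\|h^p(s)\|_{3,p}\le K^{o(1)}\beta K^{-2}|m_p(s)|+K^4e^{-r|p|}\big(e^{-cK^{1.1}}+e^{-crK}\big).$$
The second term can be absorbed in the first, because $|m_p(s)|\ge e^{-r|p|-AK-\beta\ell}$. In particular, $\|f^p(s)\|_{3,p}\le K^{o(1)}|m_p(s)|$.

Now put $h=f^{pq}-P\mu e_k$. Since $e_p\nabla e_q+e_q\nabla e_p=\nabla e_k$, the largest terms cancel:
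$$\mathcal Dh=-P'\mu e_k-P\mathcal R^k+\operatorname{div}(m_qh^p\nabla e_q+m_ph^q\nabla e_p)+H_2+H_3.$$
On the last stretch of length $\ell$ of $[0,t]$, the preceding bounds give
$$\|\mathcal Dh(s)\|_{1,k}\le K^{o(1)}\beta\,e^{2\beta|s-t|}\,|P(t)|.$$
Apply Lemma 13(c) on this stretch, with centre $k$ and $(\rho,\rho')=(1,0)$, and bound the initial value using (20). Since $|k|\ge K^{0.9}$,
$$\frac{|h_k(t)|}{|P(t)|}\le K^{o(1)}\frac{\beta}{|k|^2}+e^{CK^{0.65}}\big(e^{-c|k|^2\ell}+e^{-|k|/2}\big)=o(1).$$
Thus $f^{pq}_k(t)=(1+o(1))P(t)$. By (18), Lemma 14 transfers this lower bound from $t$ to $I$, at the cost of a factor $e^{-CK}$. ∎

*Proof of Theorem 7.* The upper bound on $\min S_k$ is part of Theorem 5. For the lower bound, fix $\epsilon<1/(2d)$ and work on $E_R$. Let $V_j$ be the average of $|U_j|$ over $I$.

*Low frequencies.* Apply (5) with $n>10d$. Outside an event of probability $o(1)$, we have $V_k\le K^{0.1}$ for all $0<|k|<K^{0.9}$. For these $k$, it follows that $S_k\ge e^{-2K}$.

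*Splitting the other frequencies.* Call $j$ *bad* if $V_j>A/4$. By (5), the expected number of bad $j$ with $0<|j|\le2K$ is at most $CK^d/A$. Outside an event of probability at most $C_{R,\epsilon}/A$, there are fewer than $\frac12(\epsilon K/2)^d$ of them.

Let $K^{0.9}\le|k|\le K$. At least $(\epsilon K/2)^d$ integer vectors $u$ satisfy $\epsilon K\le|u_i|\le2\epsilon K$ and $u_ik_i\ge0$ for all $i$. For one of them, neither $p=k+u$ nor $q=-u$ is bad. This pair satisfies the hypotheses of Lemma 8, with $A+4a$ in place of $A$. Also $|p|+|q|\le|k|+4d\epsilon K$.

*Small values are unlikely.* Let $y\in\mathbb R^4$ collect $g_{\pm p}$ and $g_{\pm q}$. By Cauchy's estimates and Lemma 12(a), we can choose $C_1\ge0$ so that $\Phi=e^{\Lambda_k-C_1K}m_k$ has all directional derivatives in $(t,y)$ of order at most three bounded by $1$ on $I\times B_R$. Put
$$\theta=\exp(-5d\epsilon\,aK\log^*K).$$
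The operator $\sigma_p\partial_p$ is a combination of $\partial/\partial g_p$ and $\partial/\partial g_{-p}$ with coefficients of modulus one. Also $\sigma_p\sigma_q\ge e^{-CK}$ and $\log^*|k|\ge\log^*K-1$. So Lemma 8 and polarization give, for large $K$,
$$|\partial_\xi^2\Phi_0(t,g)|\ge\theta. \tag{21}$$
Here $\Phi_0$ is $\operatorname{Re}\Phi$ or $\operatorname{Im}\Phi$, the unit vector $\xi$ belongs to a fixed finite subset of $\mathbb R^4$, and $t$ belongs to a fixed $\theta$-net of $I$.

Fix $k,u,\Phi_0,\xi$ and $t$. A line in direction $\xi$ meets $B_R$ in an interval of length at most $CK$. Cut it into at most $CK/\theta$ pieces of length at most $\theta/2$. If a piece contains a point where (21) holds, then $|\partial_\xi^2\Phi_0|\ge\theta/2$ on the whole piece. The subset of that piece where $|\Phi_0|\le\theta^6$ then has length at most $C\theta^{5/2}$.

Hence the probability that $g\in B_R$, that (21) holds and that $|\Phi_0|\le\theta^6$ is at most $CK\theta^{3/2}$. Summing over all choices gives $CK^{2d+1}\theta^{1/2}=o(1)$.

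We conclude that
$$\min_{|k|\le K}S_k\ge\exp\big(-(1+30d\epsilon)\,aK\log^*K\big)$$
with probability at least $\mathbb P(E_R)-C_{R,\epsilon}/A-o(1)$. Let $K\to\infty$, then $A\to\infty$, then $R\to\infty$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

## 5 Kernel-interaction estimator: optimal rates

**Theorem 9** (OPTIMAL RATES). *Let $W$ be given by (3), suppose that Assumptions 1 and 2 hold, and consider scheme (D) or (S). Let $\hat F$ be defined by (4). The infima below are over all estimators $\tilde F$, which may depend on $\mu_0$, $a$ and $\gamma$.*

*(a) In the analytic case, for every $\epsilon\in(0,1)$,*
$$\mathbb P\big(\|\hat F-F\|_{L^2}^2\le N^{-(1-\epsilon)/\log^*N}\big)\to1,\qquad\inf_{\tilde F}\mathbb P\big(\|\tilde F-F\|_{L^2}^2\ge N^{-(1+\epsilon)/\log^*N}\big)\to1.$$

*(b) In the Sobolev case, $\|\hat F-F\|_{L^2}^2=O_{\mathbb P}\big((\log N)^{d+2-2\gamma}\big)$, and*
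$$\lim_{c\downarrow0}\ \liminf_{N\to\infty}\ \inf_{\tilde F}\mathbb P\big(\|\tilde F-F\|_{L^2}^2\ge c(\log N)^{d+2-2\gamma}\big)=1.$$

*Proof.* We first condition on $W$, and let constants depend on it. Almost surely $\sum_k|k||F_k|<\infty$, so $F$ is Lipschitz. By the strong maximum principle, $\mu_t\ge c>0$ for $t\in I$.

In scheme (S), the particles can be coupled with i.i.d. solutions $\bar X^l$ of the limiting equation so that $\sup_{t\le T}\mathbb E\|X^l_t-\bar X^l_t\|^2\le C/N$ (Sznitman, 1991; Méléard, 1996). Write $\mu^N_t$ for the empirical measure. The coupling gives, for all $k$ and $t\le T$,
$$\mathbb E|(\mu_t^N)_k-m_k(t)|^2+\mathbb E\big|(\mu^N_t\,F*\mu^N_t)_k-J_k(t)\big|^2\le C(1+|k|)^2/N. \tag{22}$$

**Upper bounds.** By Lemma 11, the functions $m_k$ and $J_k$ are holomorphic and uniformly bounded near $I$. By Bernstein's theorem, they are within $Ce^{-cn}$ of polynomials of degree $n$ on $I$. Expansion in Legendre polynomials gives $\|\Theta(t,\cdot)\|_{L^2(I)}\le CL$.

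It follows that $\hat m_k(t)$ and $\hat J_k(t)$ have root mean squared error at most $CL^2N^{-1/2}$. In scheme (S) this uses (22) and the Itô isometry. In scheme (D) both are unbiased i.i.d. averages.

Sum these errors over the $O(L^{d+1})$ pairs $(k,t)$. Truncation at frequency $L$ costs $Ce^{-cL}$ by Lemma 11. So, with probability tending to one,
$$|\hat m_k(t)-m_k(t)|\le\eta,\qquad|\hat G_k(t)-F_km_k(t)|\le\eta\qquad(t\in\mathcal T,\ |k|\le L).$$
On this event, each coefficient retained in (4) has error at most $C\eta/\alpha=C\rho_N^{1/2}$.

Next, approximate $m_k$ to within $1/N$ by a polynomial of degree $C\log N$. Markov's inequality for polynomials gives $\max_{\mathcal T}|m_k|\ge S_k/2-2/N$, because $L/\log^2N\to\infty$. So every $k$ with $0<|k|\le L$ and $S_k\ge6\alpha$ is retained. Thus, with probability tending to one,
$$\|\hat F-F\|_{L^2}^2\le CL^d\rho_N+\sum_k|F_k|^2\,\mathbf 1\{|k|>L\text{ or }S_k<6\alpha\}. \tag{23}$$
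By dominated convergence, this also holds without conditioning. Note that $\alpha=N^{-1/2+o(1)}$.

In the analytic case, take
$$K=\frac{(1-\epsilon/2)\log N}{2a\log^*N}.$$
By Theorem 7, $\min_{|k|\le K}S_k\ge6\alpha$ with probability tending to one. The sum in (23) is then $O_{\mathbb P}(K^Ce^{-2aK})$, and $e^{-2aK}=\rho_N^{1-\epsilon/2}$. This proves the first claim of (a).

In the Sobolev case, $S_k<6\alpha$ forces $|U_k|\ge\log N/(3|k|)$ on all of $I$, for large $N$. Use Cauchy–Schwarz and (5) with $n=4\gamma$. The expectation on $E_R$ of the sum in (23) is at most
$$C_R\sum_{k\ne0}|k|^{2-2\gamma}\min\{1,(|k|/\log N)^{2\gamma}\}\le C_R(\log N)^{d+2-2\gamma}.$$
This proves the first claim of (b).

**Lower bounds.** Let $g\in B_R$. Let $W^K$ and $F^K$ be the truncations to frequencies $|k|\le K$. Take
$$K=\frac{(1+\epsilon/2)\log N}{2a\log^*N}\ \text{ in case (a)},\qquad K=C_R\log N\ \text{ in case (b)},$$
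with $C_R$ large. By Lemmas 11 and 12(b), there are $\rho,c>0$ such that $\|\mu_t\|_{2\rho}\le C$ on $[0,T]\times B_R$ and, for large $N$,
$$\zeta:=\sup_{t\le T}\ \sup_{|j|>K}|m_j(t)|e^{2\rho|j|}\le N^{-1/2-c}.$$

We claim that the laws of the data under $W$ and under $W^K$ have relative entropy $o(1)$. In scheme (S), Girsanov's theorem and (22) bound it by
$$CN\sup_{t\le T}\Big(\sum_{|k|>K}|F_k|\,\big(\mathbb E|(\mu^N_t)_k|^2\big)^{1/2}\Big)^2\le CN\zeta^2+C\Big(\sum_{|k|>K}|k||F_k|\Big)^2=o(1).$$

In scheme (D), let $\mu^K$ be the solution with potential $W^K$. The difference $f=\mu-\mu^K$ solves
$$\partial_tf=\Delta f+\operatorname{div}(f\,\nabla W^K*\mu+\mu^K\nabla W^K*f)+\operatorname{div}\big(\mu\,\nabla(W-W^K)*\mu\big).$$
The last term has $\|\cdot\|_\rho$ norm at most $C\zeta$. Lemma 13(a) gives $\|f\|_\rho\le C\zeta$. So the two densities, and the two velocity fields, differ uniformly by $O(\zeta)$ on $I$. The relative entropy is at most $CNL\zeta^2=o(1)$, which proves the claim.

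By Pinsker's inequality and dominated convergence, generating the data from $W^K$ changes the joint law by at most $\mathbb P(B_R^c)+o(1)$ in total variation. After this change, the centred Gaussian vector $F-F^K$ is independent of $\tilde F-F^K$. Anderson's inequality says that translating a centred ball cannot increase its measure under a centred Gaussian law. Hence, uniformly in $\tilde F$ and $x$,
$$\mathbb P(\|\tilde F-F\|_{L^2}^2\le x)\le\mathbb P(\|F-F^K\|_{L^2}^2\le x)+\mathbb P(B_R^c)+o(1).$$

In case (a), a single mode gives $\|F-F^K\|_{L^2}^2\ge e^{-(2a+o_{\mathbb P}(1))K}$. In case (b), Chebyshev's inequality gives $\|F-F^K\|_{L^2}^2\ge cK^{d+2-2\gamma}$ with probability tending to one. Letting $R\to\infty$ finishes the proof. ∎

**Remark 10** (Scope). The upper bounds in scheme (D) use neither independence between times nor non-degeneracy of the noise, and they tolerate a bias $O(N^{-1/2})$ in the velocities. So they also hold when the same particles are tracked and velocities are replaced by difference quotients of step $h\le N^{-1/2}$, as in the design of Monteiro and Oliveira (2026). We claim no lower bound for exactly tracked deterministic particles.

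If the sines are removed from (3), so that $W$ is even, then Theorem 5, Theorem 9(b) and the lower bound in Theorem 9(a) hold with the same proofs, because $W_*$ is even. The proofs of Theorems 4 and 7 vary $w_k$ and $w_{-k}$ separately, and do not cover that case.

## 6 Regularity estimates of $\mu_t$

**Lemma 11.** *For each $R$ there are $\delta\in(0,\pi/4)$ and $c,C>0$ such that the solution of (2) extends to $\Sigma_\delta\times\Omega_{R,\delta}$, holomorphically for $t\ne0$, with $|m_k(t)|\le Ce^{-c|t||k|}$. Under Assumption 2, we also have $|m_k(t)|\le Ce^{-c|k|}$.*

*Proof.* Put $t=zs$, with $s$ real and $|z-1|<1/4$. The sum in (2) is at most $|k|\,\|W\|_*\|m\|_r^2\,e^{-r|k|}$. Also $\int_0^\ell|k|e^{-\|k\|^2s/4}ds\le C\sqrt\ell$. Hence the Duhamel map is a contraction on a ball for the norm $\sup_{s\le\ell}\|m(s)\|_{r+s/2}$. The time $\ell$ depends only on bounds for $\|W\|_*$ and $\|m(0)\|_r$. The fixed point is bounded and holomorphic in $(z,W,m(0))$, so it is Lipschitz on smaller balls.

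For $z=1$ and real $W$, the solution is a probability measure, so $\|m\|_0=1$ at all times. Potentials in $B_R$ have bounded norm $\|\cdot\|_*$, and those in $\Omega_{R,\delta}$ are within $C\delta$ of them. If $\delta$ and $|z-1|$ are small, we can therefore repeat the local construction with $r=0$ up to $s=T+2$, always from data of norm at most $2$. By uniqueness and analytic continuation, the result depends on $z$ and $s$ only through $zs$.

Restarting at $s-\min(s,\ell)$ gives the first decay bound. Under Assumption 2, the first step can be made with $r=1$, which gives the second. ∎

The next lemma is the source of the iterated logarithm. Convolution with $W$ widens the strip of analyticity by $a$. Solving the linear equation in the wider strip costs one exponential.

**Lemma 12.** *Let $a>0$, $D\geq1$ and $|w_j|\le D|j|e^{-a|j|}$. Let $m$ solve (2) along a complex segment of length at most $D$, whose unit direction has real part at least $1/2$. Suppose that $\|m\|_{r_0}\le D$ on the segment, for some $r_0\ge0$.*

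*(a) There is an integer $C=C(D,a,d)$ such that, at distance at least $1/D$ from the initial point,*
$$\|m\|_{r_0+a(n-1)}\le\tau_{n+C}\quad(n\ge1),\qquad|m_k|\le e^{-r_0|k|-\Lambda_k+C|k|}\quad(k\ne0).$$

*(b) Suppose that the segment starts at $0$, that $r_0=0$, and that Assumption 2 holds. Then these bounds hold on the whole segment, with $C$ depending also on $\mu_0$. Moreover, for every $A$ there are $t_A,K_A>0$ such that $|m_k(t)|\le e^{-\Lambda_k-A|k|}$ for $|t|\le t_A$ and $|k|\ge K_A$.*

*Proof.* (a) Let $r_{n+1}=r_n+a(1-2^{-n-1})$, so that $a(n-1)\le r_n-r_0\le an$. Let $M_n$ be the supremum of $\max(1,\|m\|_{r_n})$ over the points at distance at least $(1-2^{-n})/D$ from the start. At these points,
$$\sum_j|j||w_jm_j|e^{r_{n+1}|j|}\le DM_n\sum_j|j|^2e^{-a2^{-n-1}|j|}\le C^{n+1}M_n.$$
View (2) as a linear equation with a given drift. Lemma 13(b), on intervals of length $2^{-n-1}/D$, yields
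$$M_{n+1}\le\exp(C_1^{n+1}M_n^2)$$
for some $C_1\ge3$. The numbers $Z_n=(4C_1)^{n+1}M_n^2$ then satisfy $Z_{n+1}\le Z_n^2e^{Z_n/2}\le e^{Z_n}$. Hence
$$\log^*M_n\le n-n_0+\log^*Z_{n_0}\qquad(n\ge n_0). \tag{24}$$
With $n_0=0$, this is the first bound.

For large $|k|$, choose $n$ so that the right side of (24) equals $\log^*|k|$. Then $M_n\le e^{|k|}$, and so
$$|m_k|\le\exp\big(-r_0|k|-\Lambda_k+|k|+a(1+\log^*Z_{n_0}-n_0)|k|\big). \tag{25}$$
This gives the second bound. The remaining $k$ are covered by enlarging $C$.

(b) Take the suprema over the whole segment, of length $\ell$. Assumption 2 gives $\|m(0)\|_{r_{n+1}}\le\exp(C^{n+1})$. By Lemma 13(a),
$$M_{n+1}\le\exp\big(C^{n+1}(1+\ell M_n^2)\big).$$
So (24) and (25) hold again. For fixed $n_0\ge1$ and sufficiently small $\ell$, we get $M_{n_0}\le\exp(2C^{n_0})$, and hence $\log^*Z_{n_0}\le\log^*n_0+C$. Taking $n_0$ large in (25) proves the last claim. ∎

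## 7 Technical lemmas

**Lemma 13.** *Let $f$ be a bounded solution on $[0,\ell]$ of*
$$f_k'=\omega\Big(-\|k\|^2f_k+\sum_lA_{kl}(s)f_l\Big),\qquad\sum_l|A_{kl}|e^{r|k-l|}\le B|k|,$$
*where $|\omega|=1$, $\operatorname{Re}\omega\ge1/2$ and $B\ge1$. Let $0\le\rho'\le\rho\le r$. Then:*

*(a) $\|f(s)\|_{\rho,p}\le e^{2dB^2s}\|f(0)\|_{\rho,p}$.*

*(b) $\|f(\ell)\|_r\le\exp\big(2d(B+(r-\rho)/\ell)^2\ell\big)\|f(0)\|_\rho$.*

*(c) If $|p|\ge16dB$, then*
$$\|f(s)\|_{\rho',p}\le2\big(e^{-|p|^2s/(16d)}+e^{2dB^2\ell-(\rho-\rho')|p|/2}\big)\|f(0)\|_{\rho,p}.$$

*Proof.* For (a), put $\kappa=0$. For (b), put $p=0$ and $\kappa=(r-\rho)/\ell$. Let $\nu=2d(B+\kappa)^2$ and
$$y_k=|f_k|\exp\big((\rho+\kappa s)\min(|k-p|,n)-\nu s\big),\qquad Y=\sup_ky_k<\infty.$$
Since $(B+\kappa)|k|\le\|k\|^2/4+\nu/2$, we have
$$y_k'\le(\|k\|^2/2+\nu)(-y_k+Y/2).$$
So $\sup_sY\le\max(Y(0),\frac12\sup_sY)$, which means $Y\le Y(0)$. Let $n\to\infty$.

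For (c), normalize $\|f(0)\|_{\rho,p}=1$. Put $y_k=|f_k|e^{\rho'|k-p|}$ and $Y=\sup_ky_k$. Let $Z(s)$ be the sum in parentheses in (c), and let $M=\sup_sY/Z$, which is finite by (a).

If $|k|\le|p|/2$, then (a) gives $y_k\le Z$. Otherwise $B|k|\le\|k\|^2/8$, so
$$y_k'\le\tfrac12\|k\|^2(-y_k+MZ/4),\qquad\tfrac12\|k\|^2\ge|p|^2/(8d).$$
Integration gives $y_k\le(1+M/2)Z$. Thus $M\le2$. ∎

The following propagation of smallness is classical.

**Lemma 14.** *Let $D\subset\mathbb C$ be a domain, $Q\subset D$ a compact set, and $\mathcal C\subset D$ a non-degenerate closed segment or circle. For each $n\ge1$ there is $C$ such that every holomorphic $f$ on $D$ with $|f|\le1$ satisfies*
$$\big\|\log|f|\big\|_{L^n(\mathcal C)}\le C\min_Q\big|\log|f|\big|.$$

*Proof.* By scaling, it suffices to bound in $L^n(\mathcal C)$ the subharmonic functions $u\le0$ with $\max_Qu\ge-1$. This family is bounded in $L^1_{\rm loc}(D)$ (Hörmander, 1983, Theorem 4.1.9). So its Riesz measures have locally bounded mass. Near $\mathcal C$, each $u$ is then a logarithmic potential of bounded mass plus a uniformly bounded harmonic function. Minkowski's inequality concludes the proof. ∎

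**Lemma 15.** *For $R\ge1$ and $\delta>0$ there is a set $E_R\subset B_R$ with the following properties. First, $\mathbb P(E_R)\to1$ as $R\to\infty$, uniformly in $\delta$. Second, for each $n\ge1$ there is $C=C(R,\delta,n,d)$ such that*
$$\mathbb E\big[\mathbf 1_{E_R}\big|\log|f(g)|\big|^n\big]\le C\big|\log|f(g_*)|\big|^n$$
*for all $g_*\in B_R$ and all holomorphic $f$ on $\Omega_{R,\delta}$ with $|f|\le1$.*

*Proof.* Write $u=-\log|f|\ge0$ and $\Omega=\Omega_{R,\delta}$. Fix $\kappa=\sinh y>0$, small in terms of $R$ and $\delta$.

**Step 1: a good point near any centre.** Let $g^0\in B_{R/4}$. The map $\lambda\mapsto g^0+\lambda(g_*-g^0)$ sends a fixed complex neighbourhood of $[0,1]$ into $\Omega$. Fix a small $\lambda_0>0$. Lemma 14 gives $\lambda_1\in[0,\lambda_0]$ at whose image $u\le Cu(g_*)$.

Next consider the map
$$\lambda\mapsto\big(g^0_k+\lambda_1|k|^{-\lambda}(g_*-g^0)_k\big)_k.$$
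It is holomorphic from $\{\operatorname{Re}\lambda>-1/2\}$ into $\Omega$. Apply Lemma 14 with $Q=\{0\}$ and $\mathcal C=[d+1,d+2]$. If $\lambda_0$ is small enough, we obtain $z$ with
$$\|z\|_{\ell^2}\le\kappa,\qquad u(g^0+z)\le Cu(g_*).$$

**Step 2: complex Gaussian noise.** Let $Z$ be a sequence whose real and imaginary parts are i.i.d. standard normal. If $[Z]\le R/4+1$, the map $\lambda\mapsto g^0+z+\lambda\kappa Z$ sends $\{|\lambda|<2\}$ into $\Omega$. The law of $Z$ is invariant under multiplication by complex numbers of modulus one. So Lemma 14 on the unit circle gives
$$\mathbb E\big[u(g^0+z+\kappa Z)^{2n};\ [Z]\le R/4+1\big]\le Cu(g_*)^{2n}.$$
The shift $z/\kappa$ has $\ell^2$ norm at most one. By the Cameron–Martin formula and Cauchy–Schwarz,
$$\mathbb E\big[u(g^0+\kappa Z)^n;\ [Z]\le R/4\big]\le Cu(g_*)^n. \tag{26}$$

**Step 3: rotation back to real sequences.** We complexify the angle in the Gaussian rotation of Maurey and Pisier. Let $g^0$ now be a standard normal sequence independent of $Z$, and put
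$$g(\theta)=\frac{g^0+\kappa\operatorname{Re}Z}{\cosh y}\cos\theta+(\operatorname{Im}Z)\sin\theta.$$
For real $\theta$ this is a standard normal sequence, while $g(iy)=g^0+\kappa Z$.

On the event $E'=\{[g^0]\le R/4,\ [Z]\le R/4\}$, we have $g(\theta)\in B_R$ for real $\theta$ and $g(\theta)\in\Omega$ for $|\operatorname{Im}\theta|<2y$. Take $\theta$ uniform on $[0,2\pi]$ and independent of the rest. Lemma 14 with $Q=\{iy\}$, followed by (26), gives
$$\mathbb E\big[u(g(\theta))^n\,\mathbf 1_{E'}\big]\le Cu(g_*)^n.$$
Let $E_R=\{g\in B_R:\mathbb P(E'\mid g(\theta)=g)\ge1/2\}$. Then the required inequality holds with constant $2C$. Finally, $\mathbb P(E_R^c)\le2\,\mathbb P(E'^c)$, which does not depend on $\delta$ and tends to zero as $R\to\infty$. ∎
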